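# The Rate-Utility-Sample Trade-off under Perfect Privacy for an Unknown Source

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent compresses $n$ i.i.d. records into a message of rate $R$. The message must be exactly independent of the whole sequence of their latent private attributes. Its utility is its mutual information with a latent useful attribute, averaged over the records. The alphabets are finite and the joint distribution is unknown. The agent has $\rho n$ training examples, hidden from the receiver, and independence is required for every source and every $n$. For all $R,\rho>0$, we determine the asymptotically optimal utility in single-letter form. With labelled examples, one sequence of codes attains it on every source, and no code exceeds it on any source. The private attribute need never be observed: the formula also holds for a proxy label that is conditionally independent of the data given the private attribute. If the proxy has more values than the private attribute, our achievability proof assumes that its joint distribution with the data has no zeros. In the numerical example of Sreekumar and Gündüz, with duplicate private values merged, exactly one labelled example per record is necessary and sufficient to attain the known-source trade-off.**

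## I. Introduction

An agent observes a random variable (r.v.) $X$ and describes it to a utility provider over a rate-limited link. The provider is interested in a latent r.v. $Y$, and must learn nothing about a latent private r.v. $S$. Sreekumar and Gündüz [1] formulated this problem as

$$J(p,R):=\max\{I(Y;U):\ I(X;U)\le R,\ I(S;U)=0,\ (S,Y)-X-U\}.\tag{1}$$

It combines the information bottleneck [2] with the zero-leakage, or *perfect privacy*, case of the privacy funnel [3]–[5].

A solution of (1) is tuned to the joint distribution $p$, and an arbitrarily small error in $p$ can destroy the independence. An agent who must learn $p$ from data always makes such an error. We ask how much utility this agent can obtain if the leakage must still be exactly zero.

Fix finite alphabets, and let $k:=|\mathcal S|\ge2$ and $R,\rho>0$. A *source* is a distribution $p$ of $(Z,S,X,Y)$ satisfying the Markov chain $Z-S-X$. Here $Z$ is the label available in training. In the *labelled model*, only sources with $Z=S$ are considered. In general, $Z$ is a proxy produced from $S$ by an unknown channel.

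There are $n$ records, drawn i.i.d. from $p$, of which the agent sees only $X^n$. It also sees $m\le\rho n$ independent examples $E_j=(\tilde Z_j,\tilde X_j,\tilde Y_j)\sim p_{ZXY}$. The examples are hidden from the provider and are not reused for other releases. An $(n,R,\rho)$ *code* is a channel from $(X^n,E^m)$ to a message $M$ with at most $e^{nR}$ values. No randomness is shared. The code is *universally private* if

$$I(S^n;M)=0\quad\text{under every source.}$$

Its utility under $p$ is $\kappa(p):=\frac1n\sum_{i=1}^nI(Y_i;M)$. This is a per-letter fidelity criterion with a block privacy constraint, as in [6]. Even a perfectly private code designed for a known $p$ has $\kappa(p)\le J(p,R)$, by the identification of $U$ in Proposition 2 below.

Nontrivial universally private codes exist. Let $Z=S\in\{0,1\}$, $\mathcal X=\{1,2,3\}$ and $n=1$. Given examples $\tilde X_0,\tilde X_1$ with labels $0,1$, send the sign of the permutation $(X,\tilde X_0,\tilde X_1)$, or a fair random sign if a letter repeats. Given $S=s$, the r.v.'s $X$ and $\tilde X_s$ are exchangeable, so the sign is fair. Its mean given $X=x$, however, is the $x$-th entry of the cross product $p_{X|S=0}\times p_{X|S=1}$.

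To describe the optimal performance, call a nonempty set $A$ of distributions on $\mathcal X$ a *flat* if it is the intersection of the probability simplex with an affine subspace of dimension at most $k-1$. Define

$$D_Z(A):=\sum_zp(z)\min_{r\in A}D(p_{X|z}\|r),\qquad D_U(A):=\sum_up(u)\min_{r\in A}D(p_{X|u}\|r).$$

A finite-valued $U$ with $(Z,S,Y)-X-U$ is *$\rho$-admissible* if

$$\rho\,D_Z(A)+D_U(A)\ \ge\ I(X;U)\qquad\text{for every flat }A.\tag{2}$$

Our main result, Theorem 6, identifies the optimal utility as

$$J_\rho(p,R):=\sup\{I(Y;U):\ I(X;U)\le R,\ U\text{ is }\rho\text{-admissible}\}.\tag{3}$$

The converse holds for every source and every $n$. A single sequence of codes attains (3) at every *regular* source, meaning that $|\mathcal Z|\le k$ or $p_{ZX}>0$. In the labelled model all sources are regular.

For a private $U$, the flat spanned by the distributions $p_{X|s}$ gives equality in (2). Thus (2) says that no other flat fits the examples and the released posteriors better than the true one. We give an approximate cardinality bound for $U$, but not an exact one, and we do not claim that the codes are computationally efficient.

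For a known source, (1) is a linear program when the rate constraint is inactive [1], [5], and an algorithm for the active case is given in [7]. For an unknown source, Diaz *et al.* [8] bound the gap between empirical and true leakage by $O(m^{-1/2})$, with high probability, for several leakage measures. They also study mechanisms that are private on a neighborhood of the estimate. Chzhen and Schreuder [9] obtain distribution-free independence for a single prediction when the sensitive attribute is observed. These results do not give exact independence from a latent attribute of an unknown source.

Several ideas in our proof come from other areas. Polynomials with nonnegative coefficients, and Pólya's theorem, are standard tools for exact simulation from samples [10], [11]. They are used to enforce linear constraints exactly in [12], and related polynomial methods for tests appear in [13]. The role of the linear span of a family of distributions is familiar from exact e-variables [14]. Condition (2) describes a logarithmic Voronoi cell in the sense of [15]. The codebook sampling is the usual one in channel simulation [16]. The main technical work is in Propositions 3 and 4, which turn (2) into an exact polynomial identity with no first-order loss in the number of samples.

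### A. Notations

Logarithms are natural. We abbreviate $p_{X|Z=z}$ to $p_{X|z}$, and similarly for other r.v.'s. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $\|\cdot\|_1$. The letters $c,C$ denote positive constants that may change between occurrences. For an array $N=(N_{jx})$ of nonnegative integers, let $N_j:=\sum_xN_{jx}$ and $r^N:=\prod_{j,x}r_{jx}^{N_{jx}}$. Let $\mathcal T_N$ be the set of families of strings in which string $j$ contains each letter $x$ exactly $N_{jx}$ times.

We use the *completeness* of the multinomial family. Suppose that a function of several independent i.i.d. strings is symmetric within each string. If its mean is $1$ for all choices of the letter distributions, then it is identically $1$.

## II. Perfect Privacy for an Unknown Source

Condition (2) is equivalent to requiring

$$\mathbb E\log\frac{r_U(X)}{p_X(X)}\ \le\ \rho\sum_zp(z)D(p_{X|z}\|r_z)\tag{4}$$

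whenever the distributions $r_u$ and $r_z$ all lie in a common flat. Indeed, the left side equals $I(X;U)-\sum_up(u)D(p_{X|u}\|r_u)$.

**Proposition 1.** *Let $U$ be $\rho$-admissible.*

*(i) $I(S;U)=0$. Hence $J_\rho(p,R)\le J(p,R)$.*

*(ii) The output of any finite channel with input $U$ is $\rho$-admissible. For an integer $l\ge3$, imposing $|\mathcal U|\le l^{|\mathcal Y|}$ lowers (3) by at most $|\mathcal Y|(\log l)/l$.*

*(iii) If the matrix $p_{ZX}$ has rank less than $k$, then $J_\rho(p,R)=0$.*

*Proof:* (i) Fix $u$ and $s$ of positive probability. In (4), take $r_z=p_{X|z}$, $r_u=p_X+\epsilon(p_{X|s}-p_X)$, and $r_{u'}=p_X$ for $u'\ne u$. These lie in a flat because $Z-S-X$. The derivative at $\epsilon=0^+$ gives $p(s|u)\le p(s)$. This holds for all $s$, so equality holds.

(ii) The function $q\mapsto\max_{r\in A}\sum_xq(x)\log(r(x)/p_X(x))$ is convex, which proves the first claim. For the second, divide $[0,1]^{\mathcal Y}$ into cubes of side $1/l$, and merge the values $u$ whose posteriors $p_{Y|u}$ lie in the same cube. Each posterior entropy changes by at most $|\mathcal Y|(\log l)/l$.

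(iii) All the $p_{X|z}$, together with any one posterior $p_{X|u}$, lie in a flat. Take $r_z=p_{X|z}$, $r_u=p_{X|u}$, and $r_{u'}=p_X$ otherwise. Then (4) gives $p_{X|u}=p_X$. ■

**Proposition 2.** *Every universally private $(n,R,\rho)$ code satisfies $\kappa(p)\le J_\rho(p,R)$ for every source $p$. The same holds in the labelled model.*

*Proof:* Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $U:=(T,M)$. Then $(Z_T,S_T,Y_T)-X_T-U$ and $I(Y_T;U)=\kappa(p)$. Also, $I(X_T;U)\le\frac1nI(X^n;M)\le R$. It remains to verify (4).

Fix a flat $A$ and elements $r_z,r_{i\mu}\in A$, where $\mu$ ranges over the messages. Define

$$\Gamma:=\sum_{\mu,x^n,e^m}P(\mu|x^n,e^m)\prod_{i=1}^nr_{i\mu}(x_i)\prod_{j=1}^mp(\tilde z_j)\,r_{\tilde z_j}(\tilde x_j)\,p(\tilde y_j|\tilde z_j,\tilde x_j),$$

with undefined conditional distributions chosen arbitrarily. We claim that $\Gamma=1$.

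Choose $(a_s)_{s\in\mathcal S}$ in $A$ whose affine hull contains $A$. Write $r_z=\sum_s\lambda_{zs}a_s$ and $r_{i\mu}=\sum_s\lambda_{i\mu s}a_s$, with real coefficients summing to one. If all $\lambda_{zs}>0$, then

$$p'(z,s,x,y):=p(z)\lambda_{zs}a_s(x)p(y|z,x)$$

is a source. By privacy under $p'$, the terms of $\Gamma$ with a given $\mu$ sum to

$$\sum_{s^n}\Big(\prod_i\lambda_{i\mu s_i}\Big)P_{p'}(M=\mu|S^n=s^n)=P_{p'}(M=\mu).$$

So $\Gamma=1$. As $\Gamma$ is a polynomial in the $\lambda_{zs}$, the positivity assumption can be dropped. In the labelled model, use $a_s=r_s$ and $Z=S$ instead. This proves the claim when the $r_s$ affinely span $A$ and $p_S>0$, and continuity gives the remaining cases.

Under $p$, the nonnegative r.v.

$$\prod_i\frac{r_{iM}(X_i)}{p_X(X_i)}\ \prod_j\frac{r_{\tilde Z_j}(\tilde X_j)}{p(\tilde X_j|\tilde Z_j)}$$

has mean at most $\Gamma=1$. By Jensen's inequality, its expected logarithm is at most zero. Dividing by $n$ and using $m\le\rho n$ gives (4). ■

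We now turn to achievability. For the rest of this section, fix a regular source with $\operatorname{rank}p_{ZX}=k$, and a $\rho$-admissible $U$ with $I(X;U)\le R$. Ignore values of $Z$ and $U$ that have probability zero. Let the agent replace every letter outside the support of $p_X$ by a fixed letter inside it. This maps sources to sources, so we may assume $p_X>0$.

Let $\mathcal J$ be the disjoint union of $\mathcal Z$ and $\mathcal U$. Let $\Delta$ be the set of arrays $r=(r_j)_{j\in\mathcal J}$ whose rows are distributions on $\mathcal X$. Define

$$V_1:=\{r\in\Delta:\operatorname{rank}r\le k\},\qquad V_2:=\{r\in\Delta:\text{all rows }r_u\text{ are equal}\},\qquad V:=V_1\cup V_2.$$

We will construct a polynomial with nonnegative coefficients that equals $1$ on $V$. The identity on $V_1$ will give privacy. The identity on $V_2$ will make the encoding probabilities sum to one.

Define arrays $r^*$ and $\tau$ by

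$$r^*_z=p_{X|z},\qquad r^*_u=p_X,\qquad\tau_{zx}=\rho\,p(z,x),\qquad\tau_{ux}=p(u,x).$$

Then $r^*\in V_1\cap V_2$. By regularity, there is a set $\mathcal B\subseteq\mathcal Z$ indexing $k$ linearly independent rows of $r^*$ such that all the other rows are strictly positive.

Let $\mathcal K$ be the support of $r^*$, and write $t:=(r_{jx})_{(j,x)\notin\mathcal K}$. For a nonnegative array $\sigma$ supported on $\mathcal K$, put

$$\pi_\sigma(r):=\prod_{(j,x)\in\mathcal K}\Big(\frac{r_{jx}}{r^*_{jx}}\Big)^{\sigma_{jx}},\qquad d(r):=\sum_jD(r_j^*\|r_j).$$

Note that $\pi_{\sigma+\eta r^*}=\pi_\sigma e^{-\eta d}$. Pinsker's inequality and the bound $D(r_j^*\|r_j)\ge-\log r_j(\operatorname{supp}r_j^*)$ give

$$d(r)\ge c\,(|t|+|r-r^*|^2)\quad\text{on }\Delta.\tag{5}$$

Moreover,

$$\pi_\tau\le1\quad\text{on }V.\tag{6}$$

On $V_1$, this is (4). On $V_2$, it holds because the left side of (4) is then $-D(p_X\|r_u)\le0$.

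**Proposition 3.** *For every $\eta>0$, there is a polynomial $\Psi$, strictly positive on $\Delta$, such that $\Psi=1$ on $V$ and $\Psi\ge\pi_{\tau+\eta r^*}$ on $\Delta$.*

*Proof:* We first choose coordinates in which $V_1$ and $V_2$ are linear. Let $\mathcal W$ be a complement of $\operatorname{span}\{r_z^*:z\in\mathcal B\}$ consisting of vectors whose entries sum to zero. Let $\omega(r)$ be the determinant formed by $(r_z)_{z\in\mathcal B}$ and a fixed basis of $\mathcal W$, scaled so that $\omega(r^*)=1$. Where $\omega\ne0$, every row $j\notin\mathcal B$ has a unique decomposition

$$r_j=\sum_{z\in\mathcal B}\lambda_{jz}r_z+v_j,\qquad v_j\in\mathcal W,\qquad\sum_z\lambda_{jz}=1.$$

By Cramer's rule, $\omega\lambda_j$ and $\omega v_j$ are polynomials in $r$.

Fix $u_0\in\mathcal U$. Let $\xi_0$ collect the deviations from their values at $r^*$ of the following quantities:

- the entries $r_{zx}$ with $z\in\mathcal B$ and $(z,x)\in\mathcal K$, omitting one in each row;
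- the vectors $\lambda_{u_0}$ and $\lambda_z$, $z\in\mathcal Z\setminus\mathcal B$.

Further, let

$$\xi_1:=(\lambda_u-\lambda_{u_0})_{u\ne u_0},\qquad\xi_2:=\big(v_{u_0},(v_z)_{z\in\mathcal Z\setminus\mathcal B}\big),\qquad\xi_3:=(v_u-v_{u_0})_{u\ne u_0}.$$

Each $\xi_i$ ranges over a linear space. The pair $(t,\xi)$ is a smooth chart of the affine hull of $\Delta$, centered at $r^*$, in which $\Delta$ is locally $\{t\ge0\}$. At all points of $\Delta$ with $\omega\ne0$,

$$r\in V_1\iff\xi\in L_1:=\{\xi_2=\xi_3=0\},\qquad r\in V_2\iff\xi\in L_2:=\{\xi_1=\xi_3=0\}.$$

Let $\phi:=1-\pi_{\tau+\eta r^*}$. By (5) and (6), $\phi>0$ on $V\setminus\{r^*\}$, and $\phi\ge c(|t|+|\xi|^2)$ on $V$ near $r^*$. Expand

$$\phi=\Lambda(t)+\Lambda'(\xi)+Q(\xi)+O(|t|^2+|t||\xi|+|\xi|^3),$$

with $\Lambda,\Lambda'$ linear and $Q$ quadratic. The lower bound shows that $\Lambda(t)\ge c|t|$ for $t\ge0$. It also shows that, on each of $L_1$ and $L_2$, the form $\Lambda'$ vanishes and $Q$ is positive definite.

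Let $Q_0$ be the restriction of $Q$ to $L_1\cap L_2$. Completing the square on $L_i$ gives $Q=Q_0(\xi_0+\Theta_i\xi_i)+Q_i(\xi_i)$, with $\Theta_i$ linear and $Q_i$ positive definite. Therefore

$$Q'(\xi):=Q_0(\xi_0+\Theta_1\xi_1+\Theta_2\xi_2)+Q_1(\xi_1)+Q_2(\xi_2)+|\xi_3|^2$$

is positive definite and agrees with $Q$ on $L_1\cup L_2$. Put

$$g:=(Q'-Q-\Lambda')(\xi)\cdot\big(1-(1-\omega^3)^2\big).$$

The second factor is divisible by $\omega^3$. Hence $g$ is a polynomial in $r$ that vanishes where $\omega=0$, and so it vanishes on all of $V$. The second factor is also $1+O(|r-r^*|^2)$, so

$$\phi+g=\Lambda(t)+Q'(\xi)+O(|t|^2+|t||\xi|+|\xi|^3).$$

Thus $\phi+g>0$ on $\mathcal O\setminus\{r^*\}$, for some relatively open neighborhood $\mathcal O$ of $r^*$ in $\Delta$.

Let $G$ be the sum of the squared $(k+1)$-minors of $r$, multiplied by $\sum_u|r_u-r_{u_0}|^2$. It is a nonnegative polynomial whose zero set in $\Delta$ is $V$. The compact set $\{\phi+g\le0\}\setminus\mathcal O$ does not meet $V$. Hence $\phi+g+CG>0$ on $\Delta\setminus\{r^*\}$ for large $C$. Take $\Psi:=1+g+CG$. ■

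The coefficients of $\Psi$ may be negative, and its degree is uncontrolled. The next result makes the coefficients nonnegative and controls the *mean* degree, which will determine the number of samples used. For a polynomial $\Phi=\sum_Nc_Nr^N$, let

$$\bar N(\Phi):=\sum_Nc_N(r^*)^NN.$$

**Proposition 4.** *For every $\delta>0$, there are $\alpha>0$ and a polynomial $\Phi$ with nonnegative coefficients such that $\Phi=1$ on $V$ and $\|\alpha\bar N(\Phi)-\tau\|_1\le\delta$.*

*Proof:* Fix $\eta>0$, take $\Psi$ from Proposition 3, and put $\tau':=\tau+2\eta r^*$. We will split a high power of $\Psi$ into a main part with the desired mean degree and a remainder of small curvature.

*1) Local expansion.* Where all the entries $r_{jx}$, $(j,x)\in\mathcal K$, are positive, define

$$\theta:=\big(\log(r_{jx}/r^*_{jx})\big)_{(j,x)\in\mathcal K},\qquad\psi:=\log\Psi-\langle\tau',\theta\rangle\ \ge\ \eta d.$$

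Note that $\psi(r^*)=0$, and that $\theta=0$ only at $r^*$. Use the coordinates $(t,\zeta)$ given by $r_{jx}=r^*_{jx}(1+\zeta_{jx}-t_j)$ on $\mathcal K$, where $t_j:=\sum_xt_{jx}$ and $\sum_xr^*_{jx}\zeta_{jx}=0$. By (5),

$$\psi=\Lambda(t)+\tfrac12B(\zeta)+O(|t|^2+|t||\zeta|+|\zeta|^3),$$

for a linear form with $\Lambda(t)\ge c|t|$ on $t\ge0$ and a positive definite quadratic form $B$. Extend $B$ to a positive definite form on $\mathbb R^{\mathcal K}$.

Fix $\gamma\in(0,\frac12)$. Since $\theta=\zeta+O(|t|+|\zeta|^2)$, there is a neighborhood $\mathcal O$ of $r^*$ in $\Delta$ such that

$$\psi\ge\tfrac{1-\gamma}2B(\theta)\ \text{ on }\mathcal O,\qquad\psi\ge c|\theta|\ \text{ outside }\mathcal O.\tag{7}$$

For the second bound, the entries of $\theta$ are bounded above, so $d=-\langle r^*,\theta\rangle\ge c|\theta|-C$. Also, $d$ is bounded away from zero outside $\mathcal O$.

*2) The main part.* Let $b$ be a large integer, and let $\varepsilon$ be a vector of independent fair signs indexed by $\mathcal K$. Form a random integer array $N$ from

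$$b\tau'+\sqrt{b(1-2\gamma)}\,B^{1/2}\varepsilon$$

by rounding each entry to an adjacent integer, independently and without bias. For large $b$, all its entries on $\mathcal K$ are positive. Set $a(r):=\mathbb E\,\pi_N(r)$. This polynomial has nonnegative coefficients, and $\bar N(a)=b\tau'$.

Let $\chi(\theta):=\log\mathbb Ee^{\langle N-b\tau',\theta\rangle}$. Hoeffding's lemma and the bound $|N-b\tau'|\le C\sqrt b$ give

$$\chi(\theta)\le\min\Big\{\tfrac{b(1-2\gamma)}2B(\theta)+\tfrac18|\theta|^2,\ C\sqrt b\,|\theta|\Big\}.$$

By (7), for all large $b$ we have $\chi(\theta)<b\psi$ whenever $\theta\ne0$. The polynomial

$$f:=\Psi^b-a=\Psi^b\big(1-e^{\chi(\theta)-b\psi}\big)$$

is therefore positive on $\Delta\setminus\{r^*\}$, and $f(r^*)=0$. At points where $\theta$ is undefined, positivity holds because $a=0$.

We also have $\operatorname{Var}\langle N,\theta\rangle\ge b(1-2\gamma)B(\theta)$. So, for fixed $b$ and on the face $t=0$,

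$$f\le\gamma b\,B(\zeta)+O(|\zeta|^3).\tag{8}$$

*3) The remainder.* We use a local refinement of the usual proof of Pólya's theorem. Let $\hat r$ have independent rows, with $\hat r_j$ the point mass at a letter drawn from $r_j$. Define

$$\mathcal Lf(r):=\tfrac12\,\mathbb E\big[\nabla^2f(r)(\hat r-r,\hat r-r)\big].$$

At $r=r^*$, the array $\hat r$ lies in the face $t=0$. Thus (8) gives $\mathcal Lf(r^*)\le\gamma bC_B$, where $C_B:=\mathbb EB(\zeta(\hat r))$ does not depend on $\gamma$ or $b$.

For an integer $l\ge\deg f$, we can write $f=\sum_N\hat f(N)|\mathcal T_N|r^N$ on $\Delta$, summing over the arrays whose row sums all equal $l$. For a monomial $f=r^\sigma$, the coefficient is

$$\hat f(N)=\prod_j\frac{\prod_x(N_{jx})_{\sigma_{jx}}}{(l)_{\sigma_j}},$$

where $(\cdot)_i$ is the falling factorial. Expanding this expression and using linearity gives, uniformly in $N$,

$$l\,\hat f(N)=l\,f(N/l)-\mathcal Lf(N/l)+O(1/l).$$

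For $N/l$ in a small neighborhood of $r^*$, the right side is at least $-\gamma bC_B-1$ once $l$ is large. Outside that neighborhood, it tends uniformly to $+\infty$. Hence, for large $l$ and $\epsilon:=(\gamma bC_B+1)/l$, the polynomial

$$h:=\sum_N(\hat f(N)+\epsilon)|\mathcal T_N|r^N$$

has nonnegative coefficients. It equals $f+\epsilon$ on $\Delta$, so $\|\bar N(h)\|_1=|\mathcal J|\,l\,h(r^*)=|\mathcal J|(\gamma bC_B+1)$.

Finally, take $\Phi:=(a+h)/(1+\epsilon)$ and $\alpha:=(1+\epsilon)/b$. On $V$, we have $\Phi=(\Psi^b+\epsilon)/(1+\epsilon)=1$. Also,

$$\|\alpha\bar N(\Phi)-\tau\|_1\le|\mathcal J|\,(2\eta+\gamma C_B+1/b).$$

Choose $\eta$ small, then $\gamma$ small, and then $b$ large. ■

**Proposition 5.** *For every $\epsilon>0$ and all large $n$, there is a universally private $(n,R,\rho)$ code with $\kappa(p)\ge I(Y;U)-\epsilon$.*

*Proof:* Let $w_j:=\sum_x\tau_{jx}$, and fix a small $\beta>0$. The function

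$$\mathcal I(N):=\sum_{u,x}N_{ux}\log\frac{N_{ux}}{N_u\,p_X(x)}$$

is continuous and homogeneous of degree one on nonnegative real arrays, and $\mathcal I(\tau)=I(X;U)\le R$. Choose $\delta\le\frac\beta8\min_jw_j$ so small that $\mathcal I\le(1-\frac\beta2)R$ on the set $\mathcal D$ of nonnegative arrays within $\ell_1$ distance $3\delta$ of the segment $[0,(1-\beta)\tau]$. Take $\Phi=\sum_Nc_Nr^N$ and $\alpha$ from Proposition 4.

*1) A stopped walk.* For each $r\in V$, the numbers $c_Nr^N$ form a probability distribution. Run a random walk with these increments. Stop after $\lfloor(1-\beta)\alpha n\rfloor$ steps, or earlier at the first step $i$ at which its $\ell_1$ distance from $i\bar N(\Phi)$ exceeds $\delta n$.

The stopping rule does not depend on $r$. So the final position equals $N$ with probability $c_N^{(n)}r^N$, where $c_N^{(n)}\ge0$ is the sum, over stopped paths ending at $N$, of the products of their coefficients. Thus

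$$\sum_Nc_N^{(n)}r^N=1\quad\text{on }V.\tag{9}$$

The increments are bounded, so for large $n$, $c_N^{(n)}>0$ implies $N/n\in\mathcal D$. Under $r^*$, Kolmogorov's inequality shows that, with probability tending to one,

$$\|N/n-(1-\beta)\tau\|_1\le3\delta.\tag{10}$$

*2) A bounded likelihood ratio.* Choose integers $n_u$ with $\sum_un_u=n$ and $n_u/n\to w_u$, and let $n_z:=\lfloor(1-\frac\beta2)w_zn\rfloor$. For large $n$, every $N$ occurring in (9) has $N_j\le n_j$ for all $j$. For a family $\mathbf x$ of strings $\mathbf x_j\in\mathcal X^{n_j}$, define

$$F_0(\mathbf x):=\sum_N\frac{c_N^{(n)}}{|\mathcal T_N|}\,\mathbb 1\{\text{the prefixes of lengths }(N_j)_j\text{ form an element of }\mathcal T_N\}.$$

Let $F$ be the average of $F_0$ over permutations within each string. Let $P_r$ be the law under which all letters are independent and those of string $j$ have distribution $r_j$. By (9),

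$$\mathbb E_{P_r}F=1\quad\text{for all }r\in V.\tag{11}$$

To bound $F$, fix $N$ and apply (9) at the point of $V_2$ with $r_u=p_X$ and $r_{zx}=N_{zx}/N_z$, taking $r_z$ arbitrary if $N_z=0$. The standard lower bound on the probability of a type class gives

$$\frac{c_N^{(n)}}{|\mathcal T_N|}\le\frac1{|\mathcal T_N|r^N}\le n^Ce^{\mathcal I(N)}.$$

There are polynomially many arrays $N$. Hence, for large $n$,

$$0\le F\le e^{n(1-\beta/3)R}.\tag{12}$$

The law $F\cdot P_{r^*}$ is obtained by drawing the final position $N$ under $r^*$, padding strings of these types with independent letters, and permuting each string. So all letters of string $u$ have a common marginal $q_u$, with $q_u(x)\ge\mathbb EN_{ux}/n_u$. By (10), for large $n$,

$$\|q_u-p_{X|u}\|_1\le2(\beta+3\delta/w_u)+o(1)\le3\beta.\tag{13}$$

*3) Two exact identities.* The agent sends $M=0$ unless, for every $z$, at least $n_z$ examples have label $z$. Call this event $\mathcal G$. It depends only on the labels of the examples, and its probability under $p$ tends to one.

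On $\mathcal G$, let $\mathbf x_z$ consist of the $\tilde X$-values of the first $n_z$ examples with label $z$. For a sequence $u^n$ of composition $(n_u)_u$, let $\mathbf x_u:=(x_i)_{i:u_i=u}$, and write $F_{u^n}:=F(\mathbf x)$.

First, average $F_{u^n}$ over all $u^n$ of this composition. The average is symmetric in $x^n$ and within each $\mathbf x_z$. By (11) on $V_2$, its mean is $1$ for all letter distributions. By completeness,

$$\text{the average of }F_{u^n}\text{ over }u^n\text{ is identically }1.\tag{14}$$

Second, consider any source $p'$ under which $\mathcal G$ has positive probability. The function $s^n\mapsto\mathbb E_{p'}[F_{u^n}|S^n=s^n,\mathcal G]$ is symmetric within each group $\{i:u_i=u\}$. Average it over independent $s_i\sim\lambda_{u_i}$, where the $\lambda_u$ are arbitrary distributions on the support of $p'_S$. The result is $\mathbb E_{P_r}F$, with $r_z=p'_{X|z}$ and $r_u=\sum_s\lambda_u(s)p'_{X|s}$. This array lies in $V_1$, since $Z-S-X$. By (11) and completeness,

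$$\mathbb E_{p'}[F_{u^n}\mid S^n=s^n,\mathcal G]=1\quad\text{for every }s^n\text{ of positive probability.}\tag{15}$$

*4) The code.* Draw $L:=\lfloor e^{nR}\rfloor-1$ codewords $u^n(\mu)$ independently and uniformly among the sequences of composition $(n_u)_u$. By (12), (14) and the Chernoff bound, the inequality

$$\sum_{\mu=1}^LF_{u^n(\mu)}\le(1+\beta)L$$

fails at a given input with probability at most $\exp(-\frac13\beta^2Le^{-n(1-\beta/3)R})$. This is doubly exponentially small, and there are only exponentially many inputs. So some codebook satisfies the inequality at every input. Fix such a codebook.

On $\mathcal G$, send $\mu\in\{1,\dots,L\}$ with probability $F_{u^n(\mu)}/((1+\beta)L)$, and send $0$ with the remaining probability. By (15), under every source $p'$,

$$P_{p'}(M=\mu|S^n=s^n)=\frac{P_{p'}(\mathcal G)}{(1+\beta)L},\qquad\mu\ge1.$$

This does not depend on $s^n$, so the code is universally private.

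Under $p$, given $M=\mu\ge1$, the strings have law $F\cdot P_{r^*}$. Therefore

$$\kappa(p)\ge\frac{P_p(\mathcal G)}{1+\beta}\sum_u\frac{n_u}nD(p_{Y|X}q_u\|p_Y).$$

By (13), this exceeds $I(Y;U)-\epsilon$ for small $\beta$ and large $n$. ■

## III. Rate-Utility-Sample Trade-off

The code of Proposition 5 is private for all sources, but its utility is tuned to one of them. A vanishing fraction of the examples suffices to remove this dependence.

**Theorem 6.** *Fix finite alphabets and $R,\rho>0$.*

*(i) Every universally private $(n,R,\rho)$ code has $\kappa(p)\le J_\rho(p,R)$ for every source $p$.*

*(ii) There is one sequence of universally private $(n,R,\rho)$ codes whose utility converges to $J_\rho(p,R)$ for every regular source $p$.*

*In the labelled model, both statements hold for every source.*

*Proof:* Part (i) is Proposition 2.

For (ii), the utility of a code is a continuous function of $p_{ZXY}$ on the whole probability simplex. The space of such functions is separable. So, among the universally private codes of all lengths with parameters $(R,\rho)$, there is a sequence whose utilities $\kappa_1,\kappa_2,\dots$ are uniformly dense in the set of all their utilities. Propositions 1(iii), 2 and 5 give $\sup_l\kappa_l(p)=J_\rho(p,R)$ at every regular source.

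At length $n$, let $\hat p$ be the empirical distribution of the first $\lfloor\rho\sqrt n\rfloor$ examples. Let $l_n\to\infty$ so slowly that $l_n\le e^{R\sqrt n}$, the first $l_n$ codes have length at most $\sqrt n$, and

$$\sup_p\ \mathbb E\max_{l\le l_n}|\kappa_l(\hat p)-\kappa_l(p)|\to0.$$

This is possible by uniform continuity. Select $\hat l\le l_n$ maximizing $\kappa_l(\hat p)$. Apply code $\hat l$ independently to as many disjoint blocks as fit into $n-\sqrt n$ records, using fresh examples for each block. Send $\hat l$ and the block messages.

This uses at most $\rho n$ examples and at most $l_ne^{(n-\sqrt n)R}\le e^{nR}$ messages. The index $\hat l$ is independent of the records. Given $\hat l$, the block messages are jointly independent of $S^n$. So the code is universally private. Its utility is at least $(1-2/\sqrt n)\,\mathbb E\kappa_{\hat l}(p)$, which tends to $\sup_l\kappa_l(p)$. ■

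The formula also shows how the cost of not knowing the source depends on $\rho$.

**Proposition 7.** *Let $|\mathcal X|\ge2$ and $p_X>0$.*

*(i) With $\ell:=\lceil(|\mathcal X|-1)/(k-1)\rceil$, we have $J_\rho(p,R)\le\rho\,(\ell-1)\,I(Z;X)$.*

*(ii) If $\operatorname{rank}p_{ZX}=k$, then $J(p,R)-J_\rho(p,R)=O((\log\rho)/\rho)$ as $\rho\to\infty$, uniformly in $R$.*

*(iii) Suppose in addition that $p_S$ is not a convex combination of fewer than $k$ of the posteriors $p_{S|x}$. Then there is a finite $\rho_0$, depending only on $p_{ZSX}$, such that $J_\rho(p,R)=J(p,R)$ for all $R$ and all $\rho\ge\rho_0$.*

*Proof:* (i) Number the letters $1,\dots,|\mathcal X|$, and let $X_{(i)}:=\min\{X,\,i(k-1)+1\}$ for $0\le i\le\ell$. Consider the distributions that agree with $p_X$ both on the law of $X_{(i-1)}$ and on the conditional law of $X$ given $X_{(i)}$. They form a flat, for which (2) reads

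$$I(X_{(i)};U|X_{(i-1)})\le\rho\,\big[I(X;Z)-I(X_{(i)};Z|X_{(i-1)})\big].$$

Sum over $i=1,\dots,\ell$, and use $I(Y;U)\le I(X;U)$.

(ii) Choose $\mathcal B\subseteq\mathcal Z$ indexing $k$ linearly independent rows $p_{X|z}$, and write $p_X=\sum_{z\in\mathcal B}\lambda^*_zp_{X|z}$. For $v\in\mathbb R^{\mathcal B}$ and a distribution $q$, let

$$h_v:=\sum_{z\in\mathcal B}v_z\frac{p_{X|z}}{p_X},\qquad\nu(q):=\min_{|v|=1}\mathbb E_qh_v^2.$$

We show that any $U$ with $I(S;U)=0$ and $\nu:=\min_u\nu(p_{X|u})>0$ is $C(1+1/\nu)$-admissible. All constants depend only on $p_{ZX}$.

Let the $r_u$ and $r_z$ lie in a flat, and put $\epsilon^2:=\sum_zp(z)D(p_{X|z}\|r_z)$. The left side of (4) is at most $H(X)$, so we may assume that $\epsilon$ is below a small constant. By Pinsker's inequality, the functions $e_z:=(r_z-p_{X|z})/p_X$, $z\in\mathcal B$, are bounded by $C\epsilon$. The rows $(r_z)_{z\in\mathcal B}$ then span the flat, and $r_u=\sum_{z\in\mathcal B}\lambda_{uz}r_z$ with $|\lambda_u|\le C$.

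Put $v_u:=\lambda_u-\lambda^*$ and $y_u:=r_u/p_X$, so that $y_u-1=h_{v_u}+\sum_z\lambda_{uz}e_z$. Since $U$ is independent of $S$, it is independent of $Z$. Hence $\mathbb E[h_{v_u}(X)|U=u]=\sum_zv_{uz}=0$. Also, $\mathbb Ee_z(X)=0$. It follows that

$$\mathbb E[y_U(X)-1]\le C\epsilon\,\mathbb E|v_U|,\qquad\mathbb E(y_U(X)-1)^2\ge\tfrac\nu2\,\mathbb E|v_U|^2-C\epsilon^2.$$

The $y_u$ are bounded, so $\log y_u\le y_u-1-c(y_u-1)^2$. Maximizing over $|v_u|$ bounds the left side of (4) by $C(1+1/\nu)\epsilon^2$, as claimed.

Now take an optimizer of (1), and replace it with probability $\eta$ by an independent copy. This preserves the constraints in (1), lowers the utility by $O(\eta\log\frac1\eta)$, and gives $\nu\ge\eta\,\nu(p_X)>0$. Take $\eta=C/\rho$.

(iii) Let $q$ satisfy $p_{S|X}q=p_S$. If $\nu(q)=0$, some nontrivial linear combination of the $p_{X|s}$ vanishes on the support of $q$. The vectors $p_{S|x}$ with $q(x)>0$ then span at most $k-1$ dimensions. By Carathéodory's theorem, $p_S$ is a convex combination of at most $k-1$ of them, contrary to the assumption.

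By compactness, $\nu(q)$ is bounded away from zero over all such $q$. The claim in (ii) now shows that every perfectly private $U$ is $\rho_0$-admissible for a single finite $\rho_0$. ■

For the source studied numerically in [1], the threshold can be found exactly.

**Example 1.** In [1, Example 1], the four private values form two pairs with identical conditional laws of $X$. With $k=4$, Proposition 1(iii) gives $J_\rho=0$ for every $\rho$. Merge each pair, so that $k=2$, and take $Z=S$. Then $X$ is uniform on $\{0,1,2,3\}$, $S=\lfloor X/2\rfloor$, and $p(Y=0|X=x)$ takes the values $0.4,\,0.2,\,0.3,\,0.1$. The known-source optimum of $0.0393$ bits is attained by $W:=X\bmod2$. We show that

$$J_\rho(p,R)=J(p,R)\ \text{ for all }R\quad\iff\quad\rho\ge1.$$

Every perfectly private $U$ satisfies $p(Y=0|u)=0.15+0.2\,p(W=0|u)$. Hence $J(p,R)$ is attained by a channel applied to $W$. By strict concavity of entropy, $I(Y;U)$ can approach $I(Y;W)$ only if $I(W;U)$ approaches $\log2$. For the flat through $p_{X|W=0}$ and $p_{X|W=1}$, condition (2) reads $I(W;U)\le\rho\log2$. So $\rho\ge1$ is necessary.

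For sufficiency, by Proposition 1(ii), it is enough to show that $W$ is $1$-admissible. The conditional laws of $X$ given $S$ and given $W$ are uniform on the four edges $\{x_i,x_{i+1}\}$ of the cycle $(x_1,\dots,x_4)=(0,1,3,2)$. So (2) states that any four collinear distributions $r_1,\dots,r_4$ satisfy

$$\Pi:=\prod_{i=1}^4r_i(x_i)\,r_i(x_{i+1})\le2^{-12}.$$

Let $\bar r$ be the midpoint of the two extreme distributions. Write $r_i(x)=\bar r(x)(1+\sigma_ib_x)$, where $|\sigma_i|,|b_x|\le1$ and both $1$ and $-1$ occur among the $\sigma_i$. Define

$$g(\sigma,\sigma'):=\max_{|b|\le1}(1+\sigma b)(1+\sigma'b)\le4.$$

Since $\prod_x\bar r(x)\le4^{-4}$, we have $\Pi\le2^{-16}\prod_ig(\sigma_i,\sigma_{i+1})$. It remains to bound the last product by $16$.

The even function $f(\sigma):=g(-1,\sigma)g(\sigma,1)$ equals $4(1-\sigma^2)$ on $[0,\frac13]$. On $[\frac13,1]$ it equals the convex function $(1+\sigma)^3/(2\sigma)$, whose endpoint values are $\frac{32}9$ and $4$. Thus $f\le4$.

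If $1$ and $-1$ are opposite on the cycle, the product has the form $f(\sigma)f(\sigma')\le16$. If they are adjacent, it equals $g(1,\sigma)g(\sigma,\sigma')g(\sigma',-1)$, since $g(-1,1)=1$. According to the sign of the maximizing $b$, the middle factor is at most $g(1,\sigma')$ or at most $g(\sigma,-1)$. The product is then at most $4f(\sigma')$ or $4f(\sigma)$, respectively, and so at most $16$.

By Theorem 6, one labelled example per record is therefore necessary and sufficient to attain the whole known-source trade-off for this source.
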